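# A Short Proof of the Monotonicity Criterion for the Bayes Classification Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotłowski and Słowiński characterized the loss functions for which stochastic dominance between class distributions makes the Bayes classification function monotone. They proved that their conditions are sufficient and sketched why they are necessary. This note gives a short, complete proof of both directions. Necessity follows from one chain of four distributions, with no case analysis and without the assumption that the loss is V-shaped. An example shows that the reduction to three classes proposed in the original sketch cannot succeed in general.

## 1 Introduction

Prior knowledge about a learning problem often gives the direction of a dependence but not its size. In *ordinal classification with monotonicity constraints*, objects are described by ordered attributes, the labels $1,\dots,K$ are ordered, and better attribute values make high labels more likely.

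Take credit rating as an example. If one firm is at least as good as another on every financial indicator, it should not receive a worse rating. Whether the optimal classifier respects this depends on how errors are penalized. Kotłowski and Słowiński [1, Theorem 1] identified the loss functions for which it always does. They describe their proof of necessity as long and technical, and only outline it.

Related questions are studied in economics under the name *monotone comparative statics*. Sufficiency is an instance of Topkis's argument on increasing differences [2], combined with summation by parts as in [1, Lemma 1]; see also [3]. The converse of Milgrom and Shannon [4] lets the set of available actions vary, so that two actions can be compared in isolation. Here all $K$ labels are always available, which is the source of the difficulty. Closer in spirit is the work of Ormiston and Schlee [5], who, as reported in [6], characterize the utility functions for which stochastic dominance moves optimal actions in a given direction. Mixing until a difference of expectations changes sign, as is done below, is a standard device in the study of single crossing [7,8]. The framework of [1] is developed further in [9,10,11]. I have not examined the full texts of [5,9,10,11], so the comparison of proofs made here is with [1].

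The note has two parts. The first proves the theorem without relying on any cited result. Its "if" part is the classical argument, stripped of the double sums used in [1]. The contribution is the "only if" part, in which monotonicity itself excludes all labels but two, so the remaining labels need no separate analysis. The second part shows that the number of classes used in this proof, at most four, cannot be lowered.

## 2 Problem Statement

Let $Y=\{1,\dots,K\}$, and let $X\subseteq\mathbb R^m$ be ordered by coordinatewise dominance $\succeq$. A function $f\colon X\to Y$ is *monotone* if $x\succeq x'$ implies $f(x)\ge f(x')$. As is implicit in [1], we assume that $X$ contains two distinct comparable objects, since otherwise every function is monotone.

A *loss matrix* $(l_{yk})$ gives the cost of predicting $k$ when the true class is $y$. It satisfies
$$l_{kk}=0,\qquad l_{yk}>0\quad\text{for } y\ne k. \tag{1}$$
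In [1] the matrix is also required to be *V-shaped*, meaning that each row is non-decreasing as one moves away from the diagonal. We will not need this.

For a distribution $p$ on $Y$, the *risk* of label $k$ is $R_p(k)=\sum_y p(y)\,l_{yk}$. Let $b(p)$ be the smallest label minimizing $R_p$. Following [1, footnote 3], the *Bayes classification function* is defined at every $x\in X$ by $f^*(x)=b(P(\cdot|x))$.

**Stochastic dominance.** Put $F_p(y)=p(1)+\dots+p(y)$. We write $q\le_{\rm st}p$ if $F_q(y)\ge F_p(y)$ for all $y$. In particular, this holds when $p$ is obtained from $q$ by moving mass to a higher class. A distribution $P(x,y)$ is *monotonically constrained* if $x\succeq x'$ implies $P(\cdot|x')\le_{\rm st}P(\cdot|x)$.

The function $f^*$ is monotone for every monotonically constrained distribution exactly when
$$q\le_{\rm st}p\ \Longrightarrow\ b(q)\le b(p). \tag{2}$$
Indeed, (2) is sufficient by definition. Conversely, given $q\le_{\rm st}p$, take distinct objects $x\succeq x'$, each with probability $1/2$. Set $P(\cdot|z)=p$ for $z\succeq x$, and $P(\cdot|z)=q$ for all other $z$. This distribution is monotonically constrained, with $f^*(x')=b(q)$ and $f^*(x)=b(p)$.

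## 3 Monotonicity of the Bayes classification function

The following is Theorem 1 of [1], with the V-shape hypothesis removed.

**Theorem 1.** *Let the loss matrix satisfy (1). Then $f^*$ is monotone for all monotonically constrained distributions if and only if, whenever the indices lie in $Y$,*
$$\begin{aligned} l_{y,k+1}-l_{yk}&\ \ge\ l_{y+1,k+1}-l_{y+1,k} &&\text{for } k>y,\\ l_{y,k-1}-l_{yk}&\ \ge\ l_{y-1,k-1}-l_{y-1,k} &&\text{for } k<y. \end{aligned}\tag{3}$$

*Proof.* For $k<K$, put
$$d_k(y)=l_{y,k+1}-l_{yk},\qquad \Delta_k(p)=R_p(k+1)-R_p(k)=\sum_y p(y)\,d_k(y).$$
Conditions (3) are equivalent to
$$d_k(y)\ge d_k(y+1)\qquad\text{for all } 1\le k,y<K. \tag{4}$$
The first line of (3) is the case $k>y$, and the second is the case $k<y$ with both indices shifted by one. The case $k=y$ always holds, since $d_k(k)>0>d_k(k+1)$ by (1). It remains to show that (2) holds if and only if (4) does.

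*The "if" part.* Assume (4) and let $q\le_{\rm st}p$. Summation by parts gives
$$\Delta_k(q)-\Delta_k(p)=\sum_{y=1}^{K-1}\big(F_q(y)-F_p(y)\big)\big(d_k(y)-d_k(y+1)\big)\ge0 .$$
Let $v=b(q)$ and $u<v$. Adding these inequalities for $u\le k<v$ yields
$$R_p(v)-R_p(u)\le R_q(v)-R_q(u)<0.$$
So no $u<v$ minimizes $R_p$, and $b(p)\ge b(q)$.

*The "only if" part.* Suppose that $d_k(y)<d_k(y+1)$ for some $k$ and $y$. Let $e_j$ be the point mass at class $j$, and for $t\in[0,1]$ put
$$\begin{aligned} q_t&=(1-\varepsilon)\big((1-t)e_k+te_{k+1}\big)+\varepsilon e_y,\\ p_t&=(1-\varepsilon)\big((1-t)e_k+te_{k+1}\big)+\varepsilon e_{y+1}. \end{aligned}$$
When $\varepsilon=0$, (1) shows that $k$ is the only optimal label for $q_0$ and $p_0$, and that $k+1$ is the only optimal label for $q_1$ and $p_1$. These are finitely many strict inequalities, so we can fix $\varepsilon\in(0,1)$ for which they still hold.

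The sum $\Delta_k(q_t)+\Delta_k(p_t)$ is then positive at $t=0$ and negative at $t=1$. Choose $t$ at which it vanishes. Since $\Delta_k(q_t)-\Delta_k(p_t)=\varepsilon\,(d_k(y)-d_k(y+1))<0$, we obtain
$$\Delta_k(q_t)<0<\Delta_k(p_t).$$
Now $q_0\le_{\rm st}q_t\le_{\rm st}p_t\le_{\rm st}p_1$, because each step moves mass up by one class. Along this chain,
$$b(q_0)=k,\qquad b(q_t)\ne k,\qquad b(p_t)\ne k+1,\qquad b(p_1)=k+1 .$$
No non-decreasing sequence of integers has this form, as its second term would be at least $k+1$ and its third at most $k$. Hence (2) fails. □

The "only if" part uses nothing about $b(p)$ except that it minimizes $R_p$. Thus, when (3) fails, no other rule for breaking ties can restore (2).

**Shape of the loss function.** The hypothesis that we dropped is a consequence of monotonicity.

**Corollary 1.** *If (1) and (2) hold, then the loss matrix is V-shaped.*

*Proof.* By (4), $d_k(y)\ge d_k(k)>0$ for $y\le k$, and $d_k(y)\le d_k(k+1)<0$ for $y>k$. □

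The convexity criterion of [1, Theorem 2] can also be read off from (4). If $l_{yk}=c(y-k)$ and $j=y-k$, then
$$d_k(y)-d_k(y+1)=c(j-1)-2c(j)+c(j+1).$$
So (4) says that $c$ is convex on $\{1-K,\dots,K-1\}$.

## 4 Number of Classes in a Counterexample

The sketch in [1] proposes to give probability zero to all but three classes, and to find a violation of monotonicity in the smaller problem. The proof above uses up to four classes, namely $k$, $k+1$, $y$ and $y+1$. The next result, which is not needed for Theorem 1, shows that three are not always enough, however they are chosen.

**Theorem 2.** *There is a V-shaped loss matrix with $K=4$ for which (2) fails, although it holds for all $p,q$ supported on a common set of three classes.*

*Proof.* With rows indexed by $y$, take
$$(l_{yk})=\begin{pmatrix}0&1&4&5\\1&0&2&4\\2&1&0&1\\3&2&1&0\end{pmatrix},\qquad \begin{aligned}d_1&=(1,-1,-1,-1),\\ d_2&=(3,2,-1,-1),\\ d_3&=(1,2,1,-1).\end{aligned}$$
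The distributions $q=\frac19(2,0,2,5)$ and $p=\frac19(0,2,2,5)$ satisfy $q\le_{\rm st}p$. Their risks are $R_q=\frac19(19,14,13,12)$ and $R_p=\frac19(21,12,9,10)$, so $b(q)=4>3=b(p)$.

Now suppose that one class has probability zero. We may delete its row, and the column of any label that $b$ then never chooses, without changing $b$. The "if" argument in Theorem 1 applies to any rectangular matrix. It therefore suffices to check that the differences of consecutive remaining columns are non-increasing in $y$.

1. *Class 1 or class 2 is absent.* The vector $d_3$ becomes $(2,1,-1)$ or $(1,1,-1)$, and $d_1,d_2$ remain non-increasing.
2. *Class 3 is absent.* On the remaining rows $d_3\le d_2$, so $\Delta_3\le\Delta_2$. Label 3 is never chosen, since that would require $\Delta_2<0\le\Delta_3$. The remaining differences are $d_1=(1,-1,-1)$ and $d_2+d_3=(4,4,-2)$.
3. *Class 4 is absent.* Then $\Delta_3>0$, so label 4 is never chosen. The remaining differences are $d_1=(1,-1,-1)$ and $d_2=(3,2,-1)$. □

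## 5 Summary

The conditions of Kotłowski and Słowiński say that the extra cost of raising a prediction by one label does not increase with the true class. They are sufficient by summation by parts. They are necessary because any violation produces four stochastically increasing distributions whose optimal labels cannot be in non-decreasing order. This argument treats both conditions at once, does not assume a V-shaped loss, and uses the smallest number of classes that works in general.
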